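\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\app}{\varepsilon_{\mathrm{app}}}
\newcommand{\opt}{\varepsilon_{\mathrm{opt}}}

\title{Finite-Sample Convergence of Censored Flow Matching\\ at a Near-Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

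\begin{document}
\maketitle

\begin{abstract}
Censored flow matching (CFM) trains a generator of event times by repeatedly imputing censored times from the current flow and refitting the flow by least squares. Its convergence theorem, due to Tan et al.\ (2026), concerns exact updates under a known population law, assumes that the likelihood has only one stationary point, and gives no rate. We prove convergence of the algorithm when each update is fitted to a finite batch with ReLU networks. From any initialization with positive survival probabilities, and under arbitrarily heavy censoring subject to positivity, the conditional Wasserstein error falls geometrically to the error of an uncensored regression on the covariates, up to logarithmic factors. If the survival function is $\beta$-H\"older in $d_*$ unknown linear combinations of the covariates, then $n$ subjects give the rate $n^{-\beta/(2\beta+d_*)}$ up to logarithms, and this exponent is optimal. We need no uniqueness assumption, no continuity of densities in time, and no Lipschitz constraint on the fitted field. The smoothness of the censoring law does not enter the exponent. The result is proved for a multiscale class of vector fields whose networks receive the pullback probabilities of the previous flow as inputs. For exact updates, we also show that all three limits in the original theorem hold geometrically without its uniqueness assumption.
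\end{abstract}

\noindent{\it Keywords:} Expectation--maximization algorithm, flow matching, minimax rate, oracle inequality, right censoring

\section{Introduction}

A generator of event times can be used to impute outcomes for patients lost to follow-up and to produce synthetic cohorts. Flow matching \citep{lipman,liu} is an attractive way to build one, since training reduces to least squares. Right censoring obstructs this approach, because the regression target is unavailable for a subject who leaves the study before the event.

\citet{tan} resolve the difficulty with censored flow matching (CFM). A scalar flow preserves order, so a censoring time can be pulled back to the base space and used there to draw an event time beyond it. CFM alternates this imputation with flow matching on the completed data. Their main result (Theorem~4) states that the population iterates converge to the true law in likelihood, in Wasserstein distance, and in truncated log-density. It requires Lipschitz densities and assumes that the true density is the only stationary point of the likelihood. Each update must minimize the population loss exactly, over all vector fields. The theorem therefore leaves open whether CFM trained on $n$ subjects is consistent, and how accurate it can be.

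Two obstacles separate the exact iteration from the fitted one. First, the target of each regression is produced by the previous fitted flow. This target need not be smooth, so a network class that approximates the true velocity may approximate it badly. The triangle inequality bounds the extra approximation error by a multiple of the current error, and this multiple can cancel the contraction of the exact update. Second, a fitted flow can concentrate mass and pass the concentration on to the next target. The usual passage from velocity error to sampling error costs a factor exponential in a Lipschitz constant \citep{benton}, and here the factor would be paid at every iteration.

We overcome both obstacles by the choice of the class of vector fields, keeping the imputation step and the loss of \citet[Algorithm~1]{tan}. For the first, the networks receive as inputs the survival probabilities obtained by pullback from the previous flow. We show that polylogarithmically many of these inputs reproduce the inherited error to small \emph{relative} accuracy. For the second, the fields are piecewise polynomial in flow time and state, and we prove a stability bound that holds even when the target has atoms.

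The outcome is an oracle inequality for the whole iteration (Theorem~\ref{thm:main}). With batches of size $B$, the root mean squared conditional Wasserstein error after $k$ updates is at most of order
\[
\kappa^k+(\log B)^{a}\left\{\app+\sqrt{N/B}+\sqrt{\opt}\right\}.
\]
Here $\kappa<1$, $a$ is an absolute constant, $\opt$ is the optimization tolerance, and $\app$ is the error with which networks of size $N$ approximate the \emph{true} survival probabilities as functions of the covariates. Nothing is assumed about the intermediate iterates. Over H\"older classes the bound is minimax optimal up to logarithms (Theorem~\ref{thm:minimax}). In particular, under the conditions that \citet{tan} place on the data, CFM attains the rate $n^{-1/(d+2)}$ with $d$ covariates, up to logarithms.

\subsection{Related Literature}

\paragraph*{Self-Consistency and Survival Estimation.}
The exact CFM update is the population version of the self-consistency iteration of \citet{efron}. Convergence of such iterations on a fixed sample is studied by \citet{mykland} and \citet{bacak}, and the connection with Volterra equations, which we use, is discussed by \citet{straw}. The exponent in our rate is the classical one for regression \citep{stone}, and rates of this type are known for kernel Kaplan--Meier estimators; see \citet{chen}. Our contribution is that the CFM iteration attains it. Other generative survival methods include \citet{zhou}, who learn the joint law of the observed time and the censoring indicator, and \citet{pathak}.

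\paragraph*{Generative Training on Imputed Data.}
Analyzing an expectation--maximization (EM) algorithm through a population contraction and a fresh batch per iteration follows \citet{bala}. For diffusion-based EM, \citet{diffem} give bounds in terms of the learning error of each iteration, and \citet{modi} study a related self-consistent scheme. \citet{khan} bound the generation error of flow matching for a fixed completion model and a population minimizer. Here the learning errors are themselves bounded along the iteration, from assumptions on the data alone. The first obstacle above is the analogue of the inherent Bellman error in fitted value iteration \citep{munos}. In that setting, building new features from the current iterate is an established idea \citep{parr,xia}.

\paragraph*{Rates for Flow Matching.}
For fully observed data, \citet{oko} and \citet{fukumizu} obtain near-minimax rates with separate networks on geometric time blocks. We borrow this device and subdivide the state as well. \citet{huang} prove oracle inequalities for uncensored conditional flow matching. Their general Wasserstein rate assumes a Lipschitz population field and involves the joint dimension of covariates, response and flow time. They obtain an exponent involving only the covariate dimension for a mixture of two known Gaussian components. Our proofs also use Maurey's sampling argument \citep{pisier} and a stopping-time argument of Calder\'on--Zygmund type \citep{stein}.

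\subsection{Organization}

Section~\ref{sec:method} describes the iteration and the vector fields. Section~\ref{sec:conv} analyzes one exact update and one fitted update, and then states the convergence theorem and its optimality. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials that follow it.

\section{Time-to-Event Generation from Finite Samples}\label{sec:method}

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\I(\cdot)$ for an indicator, $\|\cdot\|_2$ for the norm of $L^2(0,1)$, and $W_2$ for the quadratic Wasserstein distance. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.

The covariate $\bX$ has an arbitrary law on $\mathcal X\subset[0,1]^d$. The event time $T\in[0,1]$ and the censoring time $C\ge0$ are independent given $\bX$. We observe independent copies of $(Y,\Delta,\bX)$, where $Y=\min(T,C)$ and $\Delta=\I(T\le C)$. The conditional law of $T$ is $P_T(\cdot\mid\bx)$, with density $p_T$, distribution function $F$, and survival function $S=1-F$. For any other law $P$ on $[0,1]$ we write $F_P$ and $S_P$, and we call $P$ \emph{admissible} if $S_P(t)>0$ for all $t<1$. The argument $\bx$ is omitted when it is fixed.

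\subsection{The CFM Iteration}

A vector field $v$ generates an event time by solving
\begin{equation}\label{eq:ode}
\frac{\mathrm dZ_u}{\mathrm du}=v(u,Z_u,\bx),\qquad u\in[0,1],\qquad Z_0\sim N(0,1),
\end{equation}
and clipping $Z_1$ to $[0,1]$. Let $P_v(\cdot\mid\bx)$ be the resulting law. Algorithm~\ref{alg} is Algorithm~1 of \citet{tan} with a Gaussian base, with the minimization carried out over the classes $\mathcal V_k$ defined below, and with a tolerance $\opt\ge0$. It uses $KB$ subjects in all. Approximate minimizers are assumed to be chosen measurably.

\begin{algorithm}[ht]
\caption{CFM with finite batches}\label{alg}
\begin{algorithmic}[1]
\Require An admissible conditional law $P_0$, batch size $B$, number of iterations $K$.
\For{$k=0,\ldots,K-1$}
\State Take $B$ new subjects $(Y_i,\Delta_i,\bX_i)$. Draw independent $Z_i\sim N(0,1)$ and $U_i\sim\mathrm{Unif}(0,1)$.
\State Put $\widetilde T_i=Y_i$ if $\Delta_i=1$. Otherwise draw $\widetilde T_i$ from $P_k(\cdot\mid\bX_i)$ conditioned to exceed $Y_i$.
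\State Choose $v^{(k+1)}\in\mathcal V_k$ within $\opt$ of the infimum over $\mathcal V_k$ of
\[
\frac1B\sum_{i=1}^B\Big\{v\big(U_i,(1-U_i)Z_i+U_i\widetilde T_i,\bX_i\big)-(\widetilde T_i-Z_i)\Big\}^2 .
\]
\State Put $P_{k+1}=P_{v^{(k+1)}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Vector Fields with Pullback Features}

Let $B\ge16$, $\ell=\lceil\log_2B\rceil$ and $V=\ell^3$. Let $\mathcal N(s,l)$ be the class of real-valued feedforward ReLU networks with at most $s$ nonzero parameters, at most $s$ non-input units, and depth at most $l$. Connections may skip layers. We call $s$ the size.

\paragraph*{Features.}
Write $S_k=S_{P_k}$, and let
\[
w_k(t,y\mid\bx)=\min\{1,\,S_k(t\mid\bx)/S_k(y\mid\bx)\},\qquad t,y\in[0,1),
\]
be the current probability of surviving past $t$ given survival past $y$. The feature vector $\psi_k(\bx)$ consists of $\bx$ and of the values $S_k(t\mid\bx)$ and $w_k(t,y\mid\bx)$ for $t,y\in\{0,1/B,\ldots,1-1/B\}$.

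\paragraph*{Cells.}
We use the slanted coordinate $\xi=z+2Vu$. For each level $j=0,\ldots,\ell-1$, divide $[1-2^{-j},1-2^{-j-1})$ into $\ell^6$ equal half-open intervals, and divide the $\xi$-axis into half-open intervals of length $2^{-j}\ell^{-3}$. A \emph{cell} $Q$ is a product of two such intervals in the coordinates $(u,\xi)$. Its scale is $\sigma_Q=2^{-j}$ and its area is $\sigma_Q^2/(2\ell^9)$. The cell is \emph{active} if it meets the tube
\[
\mathcal T=\{(u,z):-\ell(1-u)\le z\le u+\ell(1-u)\}.
\]
Sums over $Q$ always range over the finitely many active cells. Each cell carries an $\ell\times\ell$ tensor grid of Chebyshev nodes $\nu$ in $(u,\xi)$, with Lagrange polynomials $\Pi_\nu$.

\paragraph*{Fields.}
The class $\mathcal V_k$ consists of the fields that vanish outside the active cells and satisfy
\begin{equation}\label{eq:field}
v(u,z,\bx)=\sum_{\nu\in Q}\Pi_\nu(u,z)\,f_\nu\{\psi_k(\bx)\},\qquad (u,z)\in Q,
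\end{equation}
on each active cell. Each $f_\nu$ is a separate network from $\mathcal N(s,\ell^3)$ with its output clipped to $[-\ell^2,\ell^2]$.

\begin{Proposition}[Validity of Pullback Sampling]\label{prop:flow}
Every $v\in\mathcal V_k$ satisfies $|v|\le V$. Through each point $(u,z)$ passes exactly one absolutely continuous solution of the differential equation in \eqref{eq:ode} on $[0,1]$. If $z(t,\bx)$ is the initial value of the solution ending at $t\in[0,1)$, then $S_{P_v}(t\mid\bx)=1-\Phi\{z(t,\bx)\}>0$.
\end{Proposition}

Thus every iterate is admissible, and the imputation from a fitted flow can be done by the pullback sampler of \citet[Theorem~1]{tan}. The features are also pullback quantities. Given $\psi_0(\bx)$, one obtains $\psi_1(\bx),\ldots,\psi_k(\bx)$ in turn from $kB$ backward solutions.

\section{Convergence of CFM}\label{sec:conv}

\begin{Assumption}\label{as}
There are constants $c,\gamma\in(0,1)$, $\alpha\in(0,1]$ and $L>1$ such that the following hold for all $\bx,\bx'\in\mathcal X$.
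\begin{itemize}
\item[(a)] $c\le p_T(t\mid\bx)\le L$ for $t\in[0,1]$.
\item[(b)] On $[0,1)$ the law of $C$ given $\bX=\bx$ has a density $f_C(\cdot\mid\bx)\le L$, and $\PP(C\ge1\mid\bX=\bx)\ge\gamma$.
\item[(c)] $|f_C(y\mid\bx)-f_C(y\mid\bx')|\le L\|\bx-\bx'\|^\alpha$ for $y\in[0,1)$.
\end{itemize}
\end{Assumption}

Both $\gamma$ and $\alpha$ may be arbitrarily small. After rescaling, Assumptions~1 and~2 of \citet{tan} imply Assumption~\ref{as} with $\alpha=1$; see Part~\ref{sup:exact}. Unlike theirs, our conditions allow densities that jump in time and censoring that continues up to the horizon.

Fix any $\kappa\in(1-\gamma,1)$. From here on, $A$ denotes a constant that may change from line to line, and $B_0$ denotes a threshold for $B$. Both depend only on $c,L,\gamma,\alpha,d,\kappa$. We write $f\lesssim g$ if $f\le A\ell^bg$ for an \emph{absolute} constant $b$.

\subsection{Contraction of the Exact Update}

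For an admissible $P$, let $\mathsf MP$ be the conditional law of the completed time $\widetilde T$ when censored times are imputed from $P$. Put $\lambda=2L/(\kappa-1+\gamma)$ and $\kappa_0=1-\gamma+L/\lambda<\kappa$, and measure the error at $\bx$ by
\[
\cE(P)=\cE(P\mid\bx)=\left[\int_0^1\{S_P(t\mid\bx)-S(t\mid\bx)\}^2e^{-2\lambda t}\dd t\right]^{1/2}.
\]

\begin{Proposition}[Exact Updates]\label{prop:exact}
\leavevmode
\begin{itemize}
\item[(a)] Under Assumption~\ref{as}, every admissible $P$ satisfies $\mathsf MP(\mathrm dt)\ge c\gamma\dd t$ on $[0,1]$ and $\cE(\mathsf MP)\le\kappa_0\,\cE(P)$.
\item[(b)] Under Assumptions~1 and~2 of \citet{tan}, the population CFM densities $p_k$ satisfy $\sup_{t,\bx}|\log(p_k/p_T)|=O(\kappa^k)$. The likelihood, Wasserstein and truncated log-density errors in their Theorem~4(c) are all $O(\kappa^k)$, with no assumption on stationary points. The constants here may depend on those in their assumptions.
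\end{itemize}
\end{Proposition}

Proposition~\ref{prop:exact} is a short consequence of the Volterra structure of Efron's iteration. The main work is to show that the contraction in (a) survives fitting.

\subsection{Error of a Fitted Update}

Let $\bar P$ be a law on $[0,1]$. For $u<1$ put $\sigma=1-u$ and $\zeta(t)=(z-ut)/\sigma$. If $\widetilde T\sim\bar P$ and $Z\sim N(0,1)$ are independent, then $\sigma Z+u\widetilde T$ has density $\rho(u,\cdot)$, and the regression of $\widetilde T-Z$ on it is $\bar v(u,\cdot)$, where
\begin{equation}\label{eq:rho}
\rho(u,z)=\frac1\sigma\int\phi(\zeta)\dd\bar P(t),\qquad
\rho\bar v(u,z)=\frac1\sigma\int(t-\zeta)\phi(\zeta)\dd\bar P(t).
\end{equation}
Define the excess loss on a cell and its scale-weighted sum by
\[
E_Q(v)=\int_Q(v-\bar v)^2\rho\dd u\dd z,\qquad \cR(v;\bar P)=\sum_Q\sigma_QE_Q(v).
\]
The weights appear only in the analysis.

\begin{Theorem}[Stability of the Fitted Flow]\label{thm:stab}
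Suppose Assumption~\ref{as} holds and $B\ge B_0$, and fix $\bx$. For every law $\bar P$ on $[0,1]$ with $\bar P(\mathrm dt)\ge c\gamma\dd t$, and every $v\in\mathcal V_k$,
\[
\cE(P_v)-(1+A/\ell)\,\cE(\bar P)\ \lesssim\ \cR(v;\bar P)^{1/2}+B^{-1}.
\]
\end{Theorem}

Theorem~\ref{thm:stab} places no upper bound on the density of $\bar P$ or of $P_v$. The price of concentration in $\bar P$ is the factor $1+A/\ell$, which is close enough to one to be absorbed by the contraction.

To bound $\cR$, we define the approximation error of the true survival probabilities by
\[
\app=\sup_\mu\ \inf_{f\in\mathcal N(N,\ell^2)}\left[\E\Big\{f(\bX)-\int S(t\mid\bX)\dd\mu(t)\Big\}^2\right]^{1/2},
\]
where $\mu$ ranges over the probability measures on $[0,1]$. The integral is the regression function of the uncensored response $\mu([0,T))\in[0,1]$. Hence $\app$ involves neither the censoring law nor any vector field.

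\begin{Theorem}[Relative Accuracy of One Update]\label{thm:step}
Suppose Assumption~\ref{as} holds and $B\ge B_0$. Let $1/\theta$ be a positive integer, and let $\ell^2\theta^{-d/\alpha}\le N\le B$ and $\ell\theta^{-2}N\le s\le B^2$. Then, conditionally on the first $k$ iterations and for an independent $\bX$,
\[
\E\,\cR\big(v^{(k+1)}(\cdot,\cdot,\bX);\,\mathsf MP_k(\cdot\mid\bX)\big)\ \lesssim\ \theta^2\,\E\,\cE(P_k\mid\bX)^2+\app^2+\frac sB+\opt .
\]
\end{Theorem}

The error inherited from $P_k$ is multiplied by $\theta$, however irregular $P_k$ may be. Taking $\theta$ to be a negative power of $\ell$ offsets the logarithmic factors in both theorems, while enlarging the networks only polylogarithmically.

\subsection{Finite-Sample Convergence}

Let $P^{>y}$ denote the law $P$ conditioned on $(y,1]$. The expectations below are over all training randomness and an independent subject $(Y,\Delta,\bX)$.

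\begin{Theorem}[Finite-Sample Convergence of CFM]\label{thm:main}
There is an absolute integer $a$ with the following property. Suppose Assumption~\ref{as} holds, $B\ge B_0$, $\ell^{ad/\alpha}\le N\le B$, and $s=\ell^aN$. Put
\[
\eta_k=\kappa^k+\ell^a\left\{\app+\sqrt{N/B}+\sqrt{\opt}\right\}.
\]
Then, for every admissible $P_0$ and every $k\ge0$, Algorithm~\ref{alg} satisfies:
\begin{itemize}
\item[(a)] (Generation) $\ \E\,W_2^2\{P_k(\cdot\mid\bX),P_T(\cdot\mid\bX)\}\le A\eta_k^2$.
\item[(b)] (Prediction) $\ \E\int_0^1\{S_k(t\mid\bX)-S(t\mid\bX)\}^2\dd t\le A\eta_k^2$.
\item[(c)] (Imputation) $\ \E\big[(1-\Delta)\,W_2^2\{P_k^{>Y}(\cdot\mid\bX),P_T^{>Y}(\cdot\mid\bX)\}\big]\le A\eta_k^2$.
\end{itemize}
\end{Theorem}

Theorem~\ref{thm:main} shows that $O(\log B)$ iterations reach the statistical error, and that errors do not accumulate if the algorithm runs longer. The quantity $\app+\sqrt{N/B}$ is, up to logarithms, the usual bound for one least-squares regression with a network of size $N$. The censoring law affects only $\kappa$, the constants, and the polylogarithmic lower limit on $N$.

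We now specialize to smoothness classes. Fix $\beta>0$, $H>1$ and $1\le d_*\le d$. Let $\mathcal P$ be the set of laws of $(T,C,\bX)$ that satisfy Assumption~\ref{as} and have $S(t\mid\bx)=g_t\{\pi(\bx)\}$. Here $\pi:[0,1]^d\to[0,1]^{d_*}$ is an unknown affine map, and every $g_t$ has $\beta$-H\"older norm at most $H$.

\begin{Theorem}[Near-Minimax Optimality]\label{thm:minimax}
Given $n$ subjects, run Algorithm~\ref{alg} with $K=\lceil\log^2n\rceil$, $B=\lfloor n/K\rfloor$, $N=\ell\lceil B^{d_*/(2\beta+d_*)}\rceil$, $s=\ell^aN$ and $\opt\le N/B$. There is a constant $A'$ depending only on $\mathcal P$ such that, for all large $n$,
\begin{align*}
\sup_{\mathcal P}\big[\E\,W_2^2\{P_K(\cdot\mid\bX),P_T(\cdot\mid\bX)\}\big]^{1/2}&\le A'(\log n)^{a+2}\,n^{-\beta/(2\beta+d_*)},\\
\inf_{\widehat P}\sup_{\mathcal P}\big[\E\,W_2^2\{\widehat P(\cdot\mid\bX),P_T(\cdot\mid\bX)\}\big]^{1/2}&\ge n^{-\beta/(2\beta+d_*)}/A'.
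\end{align*}
The infimum is over all estimators, including those that see the $n$ uncensored event times.
\end{Theorem}

The exponent depends on $\beta$ and $d_*$ alone, even when censoring is far rougher than survival and depends on all $d$ covariates. The data laws covered by \citet{tan} fall under the case $\beta=1$, $d_*=d$.

\begin{Remark}[Administrative Censoring]
Suppose follow-up ends at time $1$, the bounds of Assumption~\ref{as} hold on $[0,1)$, and $\PP(T>1\mid\bX)\ge c$. Give each subject still at risk at time $1$ an independent, uncensored pseudo event time from $\mathrm{Unif}(1,2)$. The modified event time has a density on $[0,2]$ that is bounded above and below. Its jump at $1$ is allowed, so Theorem~\ref{thm:main} applies after rescaling and yields a generator of $\min(T,1)$.
\end{Remark}

\section{Discussion}\label{sec:disc}

We have extended the convergence theorem for CFM from exact population updates to updates fitted from data, with an explicit error bound whose exponent is optimal over H\"older classes. The argument rests on approximating the inherited error in relative terms, which may also be useful for other generative models trained on their own imputations.

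The result has limitations. It is proved for the class \eqref{eq:field} and a Gaussian base, with disjoint batches and exact solutions of the differential equation. It does not cover the implementation in Algorithm~2 of \citet{tan}, which trains one fully connected network and reuses the sample, and we do not know whether pullback features are necessary. We do not show that a gradient method reaches a given $\opt$. The constants $a$ and $B_0$ are large, so the construction is not a tuning recommendation. Finally, the likelihood and log-density conclusions are strengthened only for exact updates.

\appendix
\section*{Supplementary Materials}

In Parts~\ref{sup:stab}--\ref{sup:main} we assume $B\ge B_0$ and use $B\le2^\ell<2B$ without comment. In particular, $1-u\ge1/(2B)$ on every cell, and $e^{-\ell^2/2}$ is smaller than any fixed negative power of $B$.

\section{Flows and Exact Updates}\label{sup:exact}

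\begin{proof}[Proof of Proposition~\ref{prop:flow}]
The Lebesgue constant of $\ell$ Chebyshev nodes is at most $1+(2/\pi)\log\ell\le\sqrt\ell$. Hence
\begin{equation}\label{eq:leb}
\sum_{\nu\in Q}|\Pi_\nu|\le\ell\quad\text{on }Q,
\end{equation}
and $|v|\le V$. Along a solution, $\mathrm d\xi/\mathrm du=v+2V\in[V,3V]$. A solution therefore crosses each line $\xi=\text{constant}$ at most once and visits finitely many cells. In each cell the field is a polynomial, so the solution exists and is unique there, both forward and backward. Joining the pieces gives global existence and uniqueness. Distinct solutions cannot meet, so $Z_0\mapsto Z_1$ is an increasing bijection of $\mathbb R$. For $t\in[0,1)$, the clipped value exceeds $t$ exactly when $Z_1>t$, that is, when $Z_0>z(t,\bx)$.
\end{proof}

\begin{Lemma}\label{lem:metric}
Under Assumption~\ref{as}(a), any laws $P,P'$ on $[0,1]$ satisfy
\[
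\sqrt c\,e^{-\lambda}W_2(P,P_T)\le\cE(P),\qquad|\cE(P)-\cE(P')|\le Le^\lambda c^{-1/2}W_2(P,P').
\]
\end{Lemma}

\begin{proof}
For $q\in(0,1)$ let $\Psi_q(y)=2\int_{F^{-1}(q)}^y\{F(t)-q\}e^{-2\lambda t}\dd t$. We have
\[
\{F_P(t)-F(t)\}^2=2\int_0^1\{q-F(t)\}\big[\I\{t\ge F_P^{-1}(q)\}-\I\{t\ge F^{-1}(q)\}\big]\dd q,
\]
so Fubini's theorem gives $\cE(P)^2=\int_0^1\Psi_q\{F_P^{-1}(q)\}\dd q$. For $y\in[0,1]$,
\[
\Psi_q(y)\ge ce^{-2\lambda}\{y-F^{-1}(q)\}^2,\qquad|\Psi_q'(y)|\le2L|y-F^{-1}(q)|.
\]
Since $W_2$ is the $L^2$ distance between quantile functions, the first bound proves the first claim. The two bounds together show that $\sqrt{\Psi_q}$ is $Le^\lambda c^{-1/2}$-Lipschitz, and Minkowski's inequality proves the second claim.
\end{proof}

\paragraph*{Comparison of the assumptions.}
\citet{tan} work with the subdensities $g_1(t)=p_T(t)\PP(C\ge t\mid\bx)$ and $g_0(t)=S(t)f_C(t)$ of the uncensored and censored times. They assume that $p_T,g_0,g_1$ are Lipschitz on a compact domain, that $g_1\ge c>0$, and that $\int_y^1g_1\ge\delta_0>0$ for $y$ in the support of $g_0(\cdot\mid\bx)$. Then $c\le p_T\le L$ for some $L$, and $\PP(C\ge1\mid\bx)\ge c/L$. Moreover, $f_C=g_0/\max(S,\delta_0)$ is bounded and Lipschitz. Thus Assumption~\ref{as} holds with $\alpha=1$.

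\begin{proof}[Proof of Proposition~\ref{prop:exact}]
(a) The uncensored subjects contribute the density $g_1\ge c\gamma$ to $\mathsf MP$. Put $\delta=S_P-S$, and $w(t,y)=S_P(t)/S_P(y)$ for $y\le t<1$. Then
\[
S_{\mathsf MP}(t)=S(t)\Big\{1-\int_0^tf_C(y)\dd y\Big\}+\int_0^tw(t,y)S(y)f_C(y)\dd y .
\]
Since $w(t,y)S_P(y)=S_P(t)$,
\begin{equation}\label{eq:w}
w(t,y)S(y)-S(t)=\delta(t)-w(t,y)\delta(y).
\end{equation}
Consequently,
\begin{equation}\label{eq:volterra}
S_{\mathsf MP}(t)-S(t)=\int_0^1D(t,y)\dd y,\qquad D(t,y)=\I(y\le t)\{\delta(t)-w(t,y)\delta(y)\}f_C(y).
\end{equation}
As $0\le w\le1$, this is at most $(1-\gamma)|\delta(t)|+L\int_0^t|\delta(y)|\dd y$ in absolute value. After multiplication by $e^{-\lambda t}$, the last term is the convolution of $e^{-\lambda t}|\delta(t)|$ with a kernel of integral $L/\lambda$. Young's inequality gives $\cE(\mathsf MP)\le\kappa_0\cE(P)$.

(b) By Theorem~3 of \citet{tan}, the population update is the EM update $P\mapsto\mathsf MP$. Thus $p_{k+1}=g_1+p_kh_k$ and $p_T=g_1+p_Th$, where $h_k(t)=\int_0^tg_0/S_k$ and $h(t)=\int_0^tg_0/S\le1-\gamma$. On the support of $g_0$, the functions $S$ and $S_k$ are bounded away from zero uniformly in $k$ and $\bx$. This is assumed for $k=0$ and follows from $p_k\ge g_1$ for $k\ge1$. Part (a) now gives $\|h_k-h\|_\infty=O(\kappa_0^k)$, with the supremum taken over $(t,\bx)$. From $p_{k+1}-p_T=h_k(p_k-p_T)+p_T(h_k-h)$ we get
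\[
\|p_{k+1}-p_T\|_\infty\le\{1-\gamma+O(\kappa_0^k)\}\|p_k-p_T\|_\infty+O(\kappa_0^k).
\]
Hence $\|p_k-p_T\|_\infty=O(\kappa^k)$. Both densities are bounded below, so $\log(p_k/p_T)=O(\kappa^k)$ uniformly. By integration the same holds for $\log(S_k/S)$ on $[0,1)$. These two bounds control the likelihood and all truncated log-densities. The Wasserstein bound follows from (a) and Lemma~\ref{lem:metric}.
\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}\label{sup:stab}

Throughout this part $\bx$ is fixed and $\bar P(\mathrm dt)\ge c\gamma\dd t$ on $[0,1]$. Write $\bar F=F_{\bar P}$.

\begin{Lemma}\label{lem:cell}
On every active cell $Q$ we have $\rho\le B$, $\sup_Q\rho\le9\inf_Q\rho$ and $|\bar v|\le\ell^2$. Moreover, some polynomial of total degree less than $\ell$ is within $B^{-2}$ of $\bar v$ on $Q$.
\end{Lemma}

\begin{proof}
First, $\rho\le\phi(0)/\sigma\le B$. Choose $(u_0,z_0)\in Q\cap\mathcal T$, and let $\sigma_0$ and $\zeta_0(t)$ be the values of $\sigma$ and $\zeta(t)$ there. Some $t\in[0,1]$ has $|\zeta_0(t)|\le\ell$, so $|\zeta_0|\le\ell+1$ on a subinterval of $[0,1]$ of length $\sigma_0$. Therefore
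\[
\int e^{-\zeta_0^2/2}\dd\bar P\ge c\gamma\sigma_0e^{-(\ell+1)^2/2}\ge e^{-\ell^2}.
\]
Let $\E_0$ denote expectation under the probability measure proportional to $e^{-\zeta_0^2/2}\dd\bar P$. Then $\E_0e^{\zeta_0^2/2}\le e^{\ell^2}$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E_0\zeta_0^2\le2\ell^2,\qquad\E_0e^{h\zeta_0^2}\le e^{2h\ell^2}\quad(0\le h\le1/2).
\end{equation}

Let $u=u_0+\sigma_0\omega_1$ and $z=z_0+\sigma_0\omega_2$, where $\omega_1,\omega_2$ are complex with modulus at most $\epsilon=1/(100\ell^2)$. Then $\zeta=(\zeta_0+\omega_2-\omega_1t)/(1-\omega_1)$, so
\begin{equation}\label{eq:zeta}
|\zeta-\zeta_0|\le2\epsilon(|\zeta_0|+2),\qquad|\zeta^2-\zeta_0^2|/2\le8\epsilon(1+\zeta_0^2).
\end{equation}
By \eqref{eq:jensen}, $\E_0\exp\{16\epsilon(1+\zeta_0^2)\}\le e^{0.48}<2$. Thus $\Xi=\exp\{(\zeta_0^2-\zeta^2)/2\}$ satisfies $\E_0|\Xi|^2\le2$ and $\E_0|\Xi-1|\le\sqrt2-1<1/2$. Now
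\[
\frac{\rho(u,z)}{\rho(u_0,z_0)}=\frac{\E_0\Xi}{1-\omega_1},\qquad\bar v(u,z)=\frac{\E_0\{(t-\zeta)\Xi\}}{\E_0\Xi}.
\]
At real points the first ratio lies in $[1/3,3]$. The second is holomorphic on the polydisc, and it is bounded there by $17\ell$, by the Cauchy--Schwarz inequality and $|t-\zeta|\le3+2|\zeta_0|$.

Within $Q$, each of $u$ and $z$ varies by at most $2\sigma_Q\ell^{-3}\le4\sigma_0\ell^{-3}$. So $Q$ lies in the concentric polydisc of radius $(400/\ell)\epsilon$. By Cauchy's estimates, the Taylor polynomial of degree $\ell-1$ has error at most $17\ell\sum_{i\ge\ell}(400/\ell)^i\le B^{-2}$ on $Q$.
\end{proof}

The next lemma compares $P_v$ with $\bar P$, allowing a horizontal shift where $\bar P$ is concentrated.

\begin{Lemma}\label{lem:stop}
There are functions $r>0$ and $e\ge0$ on $[0,1)$ such that $\|e\|_2\lesssim\cR(v;\bar P)^{1/2}+B^{-1}$ and, for every $t$, with $r=r(t)$,
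\begin{gather}
\bar P([0,t-r))-e(t)\le F_{P_v}(t)\le\bar P([0,t+r])+e(t),\label{eq:sandwich}\\
r\le2V/B\quad\text{or}\quad\bar P([t-r,t+r])\ge\ell r.\label{eq:dichotomy}
\end{gather}
\end{Lemma}

\begin{proof}
A polynomial $g$ of degree less than $\ell$ in each of $u$ and $\xi$ satisfies $\sup_Qg^2\le\ell^4|Q|^{-1}\int_Qg^2$. This follows by expanding in Legendre polynomials, since $\sum_{i<\ell}(2i+1)=\ell^2$. Applying it to the difference between $v$ and the polynomial in Lemma~\ref{lem:cell}, and using the bounds on $\rho$ there, we obtain
\begin{equation}\label{eq:inverse}
\sigma_Q^2\sup_Q\rho(v-\bar v)^2\lesssim E_Q(v)+B^{-3}.
\end{equation}
Write $Q\sim t$ if $Q$ contains a point with $|z-t|\le V\sigma_Q$. For each $t$ there are at most $\ell^7(4\ell^6+2)$ such cells. For each $Q$, the set of $t$ with $Q\sim t$ has length at most $3V\sigma_Q$. Put
\[
J(t)=\sum_{Q\sim t}\sigma_Q\sup_Q\sqrt\rho\,|v-\bar v| .
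\]
By \eqref{eq:inverse} and the Cauchy--Schwarz inequality, $\|J\|_2^2\lesssim\cR(v;\bar P)+B^{-3}$. We take $e=\sqrt\Lambda\,J+2/B$, where $\Lambda=2V\ell+1$.

Fix $t$, and let $z_u$ be the solution with $z_1=t$. Then $|z_u-t|\le V(1-u)$, so every active cell it visits satisfies $Q\sim t$. The function $G(u,z)=\int\Phi(\zeta)\dd\bar P$ has $\partial_zG=\rho$ and $\partial_uG=-\rho\bar v$. Hence
\[
G(0,z_0)=\Phi(z_0)=F_{P_v}(t),\qquad\frac{\mathrm d}{\mathrm du}G(u,z_u)=\rho\,(v-\bar v)(u,z_u)\quad\text{for almost every }u.
\]
Let $\tau$ be the first $u\le1-2^{-\ell}$ with $\rho(u,z_u)\ge\Lambda$, and let $\tau=1-2^{-\ell}$ if there is none. The solution spends time at most $\sigma_Q$ in $Q$. So the active cells contribute at most $\sqrt\Lambda\,J(t)$ to the integral of the derivative over $[0,\tau]$. In an inactive cell, $v=0$ and $|\zeta|>\ell$ on all of $[0,1]$, so $|\rho\bar v|\le2B(1+\ell)\phi(\ell)\le1/B$. Therefore
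\[
|F_{P_v}(t)-G(\tau,z_\tau)|\le\sqrt\Lambda\,J(t)+1/B .
\]

Put $r=2V(1-\tau)$. At $(\tau,z_\tau)$ we have $\zeta(y)=(z_\tau-y)/(1-\tau)+y$. For $y\in[0,1]$, this exceeds $\ell$ if $y<t-r$, and it is below $-\ell$ if $y>t+r$. Thus $G(\tau,z_\tau)$ lies between $\bar P([0,t-r))-1/B$ and $\bar P([0,t+r])+1/B$, which proves \eqref{eq:sandwich}. For the same reason,
\[
\rho(\tau,z_\tau)\le\frac{\bar P([t-r,t+r])}{1-\tau}+1 .
\]
If $\rho(\tau,z_\tau)\ge\Lambda$, this gives $\bar P([t-r,t+r])\ge\ell r$. Otherwise $\tau=1-2^{-\ell}$ and $r\le2V/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We show that the shifts in Lemma~\ref{lem:stop} cost only a small fraction of $\cE(\bar P)$.

\emph{Step 1: bounding the shifts.}
For $q\in(0,1)$, let $\mathfrak m(q)$ be the supremum of the averages of $|\bar F^{-1}-F^{-1}|$ over subintervals of $[0,1]$ containing $q$. Put $\bar r(q)=2V/B+8L\,\mathfrak m(q)/\ell$. The Hardy--Littlewood maximal inequality \citep[Chapter~I]{stein} and Lemma~\ref{lem:metric} give
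\begin{equation}\label{eq:rbar}
\|\bar r\|_2\le2V/B+(A/\ell)\,\cE(\bar P).
\end{equation}
For $y\in[0,1)$ let $q_-(y)=\bar P([0,y-r(y)))$ and $q_+(y)=\bar P([0,y+r(y)])$. We claim that
\begin{equation}\label{eq:claim}
q_-(y)\le q\le q_+(y)\quad\Longrightarrow\quad r(y)\le\bar r(q).
\end{equation}
We may assume $r=r(y)>2V/B$. By \eqref{eq:dichotomy}, the interval $[q_-(y),q_+(y)]$ has length $m\ge\ell r$. In its interior $|\bar F^{-1}-y|\le r$. Since $F^{-1}$ increases with slope at least $1/L$, the average of $|F^{-1}-y|$ over the interval is at least $m/(4L)$. Hence $\mathfrak m(q)\ge\ell r/(4L)-r\ge\ell r/(8L)$, which proves \eqref{eq:claim}.

\emph{Step 2: an intermediate law.}
The functions $F^+(t)=\sup_{y\le t}q_+(y)$ and $F^-(t)=\inf_{y\ge t}q_-(y)$ are nondecreasing, and $F^-\le\bar F\le F^+$. Let $\widetilde F(t)$ be $F_{P_v}(t)$ clipped to $[F^-(t),F^+(t)]$. It is nondecreasing, so it agrees almost everywhere with the distribution function of a law $\widetilde P$ on $[0,1]$. By \eqref{eq:sandwich}, $|F_{P_v}-\widetilde F|\le e$, and so $\cE(P_v)\le\cE(\widetilde P)+\|e\|_2$.

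Let $t<\bar F^{-1}(q)-\bar r(q)$, and suppose that $F^+(t)>q$. Then some $y\le t$ has $q_+(y)>q$, while $q_-(y)\le\bar F(y)<q$. By \eqref{eq:claim}, $\bar F^{-1}(q)\le y+r(y)\le t+\bar r(q)$, a contradiction. Hence $\widetilde F(t)\le q$.

Similarly, let $t>\bar F^{-1}(q)+\bar r(q)$, and suppose that $F^-(t)<q$. Then some $y\ge t$ has $q_-(y)<q\le\bar F(y)\le q_+(y)$. By \eqref{eq:claim}, $\bar F^{-1}(q)\ge y-r(y)\ge t-\bar r(q)$, a contradiction. Hence $\widetilde F(t)\ge q$.

For all but countably many $q$, the $q$-quantile of $\widetilde P$ is therefore within $\bar r(q)$ of $\bar F^{-1}(q)$. Thus $W_2(\widetilde P,\bar P)\le\|\bar r\|_2$, and Lemma~\ref{lem:metric} yields
\[
\cE(P_v)\le\cE(\bar P)+A\|\bar r\|_2+\|e\|_2 .
\]
The theorem follows from \eqref{eq:rbar} and Lemma~\ref{lem:stop}.
\end{proof}

\section{Proof of Theorem~\ref{thm:step}}\label{sup:step}

We condition on the first $k$ iterations, so that $P_k$ and $\mathcal V_k$ are fixed. Let $\rho$ and $\bar v$ be given by \eqref{eq:rho} with $\bar P=\mathsf MP_k(\cdot\mid\bx)$. By Proposition~\ref{prop:exact}(a), Lemma~\ref{lem:cell} applies at every $\bx$. Let $\delta=S_k-S$, let $D$ be as in \eqref{eq:volterra} with $P=P_k$, and let $\E_{\bX}$ denote integration over the covariate. Level $j$ has $\lesssim2^j$ active cells, so
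\begin{equation}\label{eq:count}
\sum_Q\sigma_Q\lesssim1 .
\end{equation}

We use two facts about ReLU networks.
\begin{itemize}
\item[(N1)] Consider a H\"older ball of smoothness $\beta$ on $[0,1]^{d'}$, and let $1\le m\le B$. Each function in the ball is uniformly within $O(m^{-\beta/d'})$ of a network of size $O(m\ell)$ and depth $O(\ell)$, with constants depending only on the ball \citep[Theorem~5]{sh}.
\item[(N2)] Multiplication on $[-1,1]^2$ can be computed within $\epsilon\le1/2$ with size and depth $O\{\log(1/\epsilon)\}$ \citep[Proposition~3]{yarotsky}. By rescaling, numbers bounded by a fixed power of $B$ can be multiplied, to within any fixed negative power of $B$, with size and depth $O(\ell)$.
\end{itemize}
The reciprocal of $y\in[B^{-6},1]$ can then be computed to the same accuracy with size and depth $O(\ell^2)$. Indeed, $\prod_{i<7\ell}\{1+(1-y)^{2^i}\}$ differs from $1/y$ by at most $B^6e^{-B}$. It takes $O(\ell)$ multiplications, whose errors are amplified by at most $2^{O(\ell)}$.

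\begin{Lemma}[Approximation]\label{lem:approx}
Some $v^\sharp\in\mathcal V_k$ satisfies $\E_{\bX}\cR(v^\sharp;\bar P)\lesssim\theta^2\E_{\bX}\|\delta\|_2^2+\app^2+B^{-1}$.
\end{Lemma}

\begin{proof}
\emph{Step 1: approximating the integrand $D$.}
For each $t$, choose $\widehat S_t\in\mathcal N(N,\ell^2)$ within $\app+1/B$ of $S(t\mid\cdot)$ in root mean square, and clip it to $[0,1]$. For each $y$, extend $f_C(y\mid\cdot)$ to $[0,1]^d$ with the same H\"older constant. By (N1) there is a network $\widehat f_y$ uniformly within $\theta$ of it, with size at most $A\ell\theta^{-d/\alpha}\le N$ and depth at most $A\ell$. Clip it to $[0,L]$. These choices are measurable in $t$ and $y$ if we take the first suitable network in an enumeration of those with rational parameters.

Let $\underline t=\lfloor Bt\rfloor/B$, and define the following functions of $\bx$:
\[
\widehat\delta(t)=S_k(\underline t)-\widehat S_t,\qquad
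\widehat D(t,y)=\I(y\le t)\{\widehat\delta(t)-w_k(\underline t,\underline y)\widehat\delta(y)\}\widehat f_y .
\]
Then $|D|\le L\{|\delta(t)|+|\delta(y)|\}$ and
\[
|\widehat D-D|\le\theta\{|\delta(t)|+|\delta(y)|\}+L\big\{|\widehat\delta-\delta|(t)+|\widehat\delta-\delta|(y)+|w_k(\underline t,\underline y)-w_k(t,y)|\big\}.
\]
The functions $S_k$ and $w_k$ take values in $[0,1]$ and are monotone in each time argument. So their squared rounding errors have integrals at most $1/B$ and $2/B$. Consequently, the function
\[
\Gamma(t)=(\app+1/B)^2+\int_0^1\E_{\bX}\{(\widehat D-D)^2+\theta^2\widehat D^2\}(t,y)\dd y
\]
satisfies
\begin{equation}\label{eq:Gamma}
\int_0^1\Gamma(t)\dd t\le A\big(\theta^2\E_{\bX}\|\delta\|_2^2+\app^2+B^{-1}\big).
\end{equation}

\emph{Step 2: sampling at one node.}
Fix a node $\nu=(u,z)$ of an active cell. Put
\[
\chi_0(t)=\phi(\zeta)/\sigma,\qquad\chi_1(t)=(t-\zeta)\chi_0(t),\qquad\rho_0=\int_0^1\chi_0(t)\dd t,\qquad\mathrm d\mu=\rho_0^{-1}\chi_0\dd t ,
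\]
and $h_i=\chi_i'/\chi_0$ for $i=0,1$. None of these depends on $\bx$. Differentiation gives $h_0=u\zeta/\sigma$ and $h_1=\{1+u\zeta(t-\zeta)\}/\sigma$. By \eqref{eq:zeta}, $|\zeta|\le5B$ on $[0,1]$. Hence
\begin{equation}\label{eq:h}
|h_i|\le2(1+\zeta^2)/\sigma\le B^4 .
\end{equation}
Let $m_i=\rho_0^{-1}\int\chi_i\dd\bar P$, so that $\rho(\nu)=\rho_0m_0$ and $\bar v(\nu)=m_1/m_0$. The lower bound on $\bar P$ gives $m_0\ge c\gamma$. Since $\log\chi_0$ is $B^4$-Lipschitz, $m_0\le\max\chi_0/\rho_0\le B^5$, and so $|m_1|\le\ell^2m_0\le B^6$. Integration by parts and \eqref{eq:volterra} give
\begin{equation}\label{eq:m}
m_i=\frac{\chi_i(0)}{\rho_0}+\int h_i(t)S(t)\dd\mu(t)+\iint h_i(t)D(t,y)\dd y\dd\mu(t).
\end{equation}

The first term is a constant. Splitting $h_i$ into its positive and negative parts writes the second term as a combination of two mixtures of the kind appearing in $\app$. It is therefore approximated by two networks from $\mathcal N(N,\ell^2)$, with mean squared error at most $(\app+1/B)^2(\int|h_i|\dd\mu)^2\le\int h_i^2\Gamma\dd\mu$.

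For the third term, draw $\theta^{-2}$ independent pairs $(t_j,y_j)$ from $\mu\otimes\mathrm{Unif}(0,1)$, and use the average $\theta^2\sum_jh_i(t_j)\widehat D(t_j,y_j)$. At each $\bx$, its squared bias is at most $\iint h_i^2(\widehat D-D)^2\dd y\dd\mu$, and its variance is at most $\theta^2\iint h_i^2\widehat D^2\dd y\dd\mu$. Integrate over $\bX$, sum over $i$, and fix a draw for which the total error is at most its mean. We obtain approximations $\widehat m_0,\widehat m_1$ of \eqref{eq:m} with
\begin{equation}\label{eq:mhat}
\sum_{i=0}^1\E_{\bX}(\widehat m_i-m_i)^2\le4\int(h_0^2+h_1^2)\Gamma\dd\mu .
\end{equation}
Clip $\widehat m_0$ to $[c\gamma,B^5]$ and $\widehat m_1$ to $[-B^6,B^6]$, which preserves \eqref{eq:mhat}.

\emph{Step 3: taking the ratio.}
Let $\widehat v_\nu$ be $\widehat m_1/\widehat m_0$ clipped to $[-\ell^2,\ell^2]$. If $\widehat v_\nu>\bar v(\nu)$, then $\widehat v_\nu>-\ell^2$, so $\widehat m_0\widehat v_\nu\le\widehat m_1$. This gives $m_0\{\widehat v_\nu-\bar v(\nu)\}\le(m_0-\widehat m_0)\widehat v_\nu+\widehat m_1-m_1$. The other case is symmetric, and thus
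\[
m_0|\widehat v_\nu-\bar v(\nu)|\le\ell^2|\widehat m_0-m_0|+|\widehat m_1-m_1| .
\]

The function $\widehat v_\nu$ is built from coordinates of $\psi_k(\bx)$ and $3\theta^{-2}+4$ parallel networks of size at most $N$ and depth at most $\ell^2$. Apart from linear operations and clipping, it uses $2\theta^{-2}$ multiplications, in two rounds, and one division. All quantities involved, and the Lipschitz constant of the ratio on the clipping box, are bounded by a fixed power of $B$. By (N2), some clipped network $f_\nu$ satisfies $|f_\nu\{\psi_k(\bx)\}-\widehat v_\nu(\bx)|\le B^{-2}$ for all $\bx$. It has size at most $A\theta^{-2}N\le s$ and depth at most $A\ell^2\le\ell^3$.

Using $\rho(\nu)=\rho_0m_0\le B$ and $m_0\ge c\gamma$, together with \eqref{eq:h} and \eqref{eq:mhat}, we conclude that
\begin{equation}\label{eq:node}
\E_{\bX}\big[\rho(\nu)\{f_\nu-\bar v(\nu)\}^2\big]\lesssim\sigma_Q^{-3}\int_0^1(1+\zeta_\nu^2)^2\phi(\zeta_\nu)\Gamma(t)\dd t+B^{-3},
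\end{equation}
where $\zeta_\nu(t)$ is $\zeta(t)$ at the node $\nu$.

\emph{Step 4: summing over nodes.}
Let $v^\sharp$ be the field \eqref{eq:field} with these networks. Interpolation reproduces the polynomial in Lemma~\ref{lem:cell}, so \eqref{eq:leb} gives
\[
\sup_Q|v^\sharp-\bar v|\le\ell\max_{\nu\in Q}|f_\nu-\bar v(\nu)|+(\ell+1)B^{-2}.
\]
By the bounds on $\rho$ in Lemma~\ref{lem:cell}, it follows that $E_Q(v^\sharp)\lesssim\sigma_Q^2[\sum_{\nu\in Q}\rho(\nu)\{f_\nu-\bar v(\nu)\}^2+B^{-3}]$. Multiply by $\sigma_Q$ and apply \eqref{eq:node} and \eqref{eq:count} to obtain
\[
\E_{\bX}\cR(v^\sharp;\bar P)\lesssim\int_0^1\sum_\nu(1+\zeta_\nu^2)^2\phi(\zeta_\nu)\,\Gamma(t)\dd t+B^{-3}.
\]
The nodes have $\ell^8$ distinct time coordinates. Fix one of them, a value of $t$, and an integer $i$. The condition $\zeta_\nu(t)\in[i,i+1)$ confines $z$ to an interval of length at most $\sigma_Q$, which contains at most $\ell(\ell^3+1)$ nodes. By the Gaussian decay of $\phi$, the sum over $\nu$ is $\lesssim1$ uniformly in $t$. The lemma follows from \eqref{eq:Gamma}.
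\end{proof}

\begin{Lemma}[Estimation]\label{lem:est}
For any fixed $v^\sharp\in\mathcal V_k$, we have $\E\,\cR(v^{(k+1)};\bar P)\lesssim\E_{\bX}\cR(v^\sharp;\bar P)+s/B+\opt$.
\end{Lemma}

\begin{proof}
The pairs formed by $O_i=(U_i,(1-U_i)Z_i+U_i\widetilde T_i,\bX_i)$ and $R_i=\widetilde T_i-Z_i$ are independent and identically distributed, with regression function $\bar v$. Let $\|g\|_Q^2$ be the mean of $g(O)^2$ times the indicator that the first two coordinates of $O$ lie in $Q$. Then $\|v-\bar v\|_Q^2=\E_{\bX}E_Q(v)$.

The class $\mathcal V_k$ is a product over active cells, and the empirical loss is a constant plus a sum over them. Hence $v^{(k+1)}$ minimizes the part belonging to $Q$ within some $\epsilon_Q\ge0$, where $\sum_Q\epsilon_Q\le\opt$.

Let $R_i^\flat$ be $R_i$ clipped to $[-V,V]$, with regression function $v^\flat$, and let $\Omega$ be the event that $R_i^\flat=R_i$ for all $i$. Since $|R_i|\le1+|Z_i|$, we have $\PP(\Omega^c)\le1/B$ and $\|v^\flat-\bar v\|_Q^2\le\E(R-R^\flat)^2\le1/B$. Define
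\begin{align*}
\widehat E_Q(v)&=\frac1B\sum_{i:\,O_i\in Q\times\mathcal X}\big[\{v(O_i)-R_i^\flat\}^2-\{v^\flat(O_i)-R_i^\flat\}^2\big],\\
M_Q&=\sup_{v\in\mathcal V_k}\big\{\|v-v^\flat\|_Q^2-2\widehat E_Q(v)\big\}.
\end{align*}
Apply Theorem~11.4 of \citet{gyorfi} to the fields and the response multiplied by the indicator of $Q$, all of which are bounded by $V$. It gives
\[
\PP(M_Q>2t)\le14\,\mathfrak N\exp\{-Bt/(2568V^4)\},\qquad t\ge1/B,
\]
where $\mathfrak N$ is the largest empirical $L^1$ covering number of the restricted fields at radius $1/(40VB)$.

There are at most $3B^2$ features, so $\mathcal N(s,\ell^3)$ is a union of at most $(s+3B^2)^{3s}$ fixed architectures. Each has pseudo-dimension $O(s\ell^3\log s)$ \citep{bartlett}. A class with pseudo-dimension $p$ and values in $[-\ell^2,\ell^2]$ has log covering number $O\{p\log(\ell^2/\epsilon)\}$ at radius $\epsilon\le1$ \citep[Theorem~9.4]{gyorfi}. Cover each of the $\ell^2$ networks of the cell at radius $\epsilon=1/(40VB\ell^3)$. By \eqref{eq:leb} and $s\le B^2$, this gives $\log\mathfrak N\lesssim s$. Integrating the tail bound yields $\E\max(M_Q,0)\lesssim s/B$.

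On $\Omega$ we have $\widehat E_Q(v^{(k+1)})\le\widehat E_Q(v^\sharp)+\epsilon_Q$. Since $|\widehat E_Q|\le4V^2$ always,
\[
\|v^{(k+1)}-v^\flat\|_Q^2\le M_Q+2\widehat E_Q(v^\sharp)+2\epsilon_Q+16V^2\,\I(\Omega^c).
\]
Take expectations, use $\E\widehat E_Q(v^\sharp)=\|v^\sharp-v^\flat\|_Q^2$, and replace $v^\flat$ by $\bar v$. This gives
\[
\E\|v^{(k+1)}-\bar v\|_Q^2\lesssim\|v^\sharp-\bar v\|_Q^2+s/B+\E\epsilon_Q .
\]
Multiplying by $\sigma_Q\le1$ and summing with \eqref{eq:count} proves the lemma.
\end{proof}

Theorem~\ref{thm:step} follows from Lemmas~\ref{lem:approx} and~\ref{lem:est}, because $\|\delta\|_2\le e^\lambda\cE(P_k)$. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:minimax}}\label{sup:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cE_k=\{\E\,\cE(P_k\mid\bX)^2\}^{1/2}$, so that $\cE_0\le1$. Apply Theorem~\ref{thm:stab} with $\bar P=\mathsf MP_k$, and then Proposition~\ref{prop:exact}(a), Minkowski's inequality and Theorem~\ref{thm:step}. There is an absolute integer $b$, not depending on $\theta$, $N$ or $s$, such that
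\[
\cE_{k+1}\le(1+A/\ell)\kappa_0\,\cE_k+A\ell^b\big(\theta\,\cE_k+\app+\sqrt{s/B}+\sqrt{\opt}\big)
\]
whenever the conditions of Theorem~\ref{thm:step} hold. Choose $\theta=\ell^{-b-1}$ and $a=2b+4$. As $d/\alpha\ge1$, those conditions follow from $\ell^{ad/\alpha}\le N\le B$ and $s=\ell^aN$. The total coefficient of $\cE_k$ is then at most $\kappa_0+A/\ell\le\kappa$, and $\ell^b\sqrt{s/B}\le\ell^a\sqrt{N/B}$. Iterating gives $\cE_k\le A\eta_k$. This proves (b), and Lemma~\ref{lem:metric} proves (a).

For (c), fix $\bx$ and $y<1$, and let $\delta=S_k-S$. The law $P_T^{>y}$ has density at least $c/S(y)$ on $(y,1]$. The proof of the first inequality of Lemma~\ref{lem:metric} applies on this interval with $\lambda=0$. Together with \eqref{eq:w}, it gives
\[
W_2^2(P_k^{>y},P_T^{>y})\le\frac{S(y)}c\int_y^1\Big\{w_k(t,y)-\frac{S(t)}{S(y)}\Big\}^2\dd t\le\frac{2\{\|\delta\|_2^2+\delta(y)^2\}}{c\,S(y)} .
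\]
The censored times have subdensity $S(y)f_C(y)$. Integrating against it gives at most $4L\|\delta\|_2^2/c$, so (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take $\kappa=1-\gamma/2$. Constants in this proof depend only on $\mathcal P$.

\emph{Upper bound.}
Since $S$ is $L$-Lipschitz in $t$, each mixture $\int S(t\mid\cdot)\dd\mu(t)$ is a uniform limit of finite mixtures. By convexity, a finite mixture has the form $g\circ\pi$ with $g$ in the same H\"older ball. The map $\pi$ takes one layer of bounded size. So (N1), with $m$ a small multiple of $N/\ell$, gives $\app=O(B^{-\beta/(2\beta+d_*)})$. Also $\sqrt{N/B}=O(\sqrt\ell\,B^{-\beta/(2\beta+d_*)})$ and $\kappa^K=o(1/n)$. The conditions on $N$ in Theorem~\ref{thm:main} hold for large $n$. The bound follows from Theorem~\ref{thm:main}(a), since $(n/B)^{\beta/(2\beta+d_*)}=O(\log n)$.

\emph{Lower bound.}
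We use the standard hypercube construction for regression. Let $\bX$ be uniform on $[0,1]^d$, and let $\pi$ be the projection on the first $d_*$ coordinates. Let $C$ be independent of $(T,\bX)$, with density $1-\gamma$ on $[0,1)$ and mass $\gamma$ at $1$. Take a nonzero smooth function $\varphi$ with compact support in $(0,1)^{d_*}$, and put $m=\lceil n^{1/(2\beta+d_*)}\rceil$. For a binary vector $\omega$ indexed by $j\in\{0,\ldots,m-1\}^{d_*}$, define
\[
h_\omega(\bx)=\epsilon m^{-\beta}\sum_j\omega_j\,\varphi\{m\pi(\bx)-j\},\qquad p_\omega(t\mid\bx)=1+h_\omega(\bx)(2t-1).
\]
The survival function is $(1-t)\{1+t\,h_\omega(\bx)\}$. For a small constant $\epsilon>0$, all these laws belong to $\mathcal P$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of $n$ complete observations is at most $(n/c)\,\E(h_\omega-h_{\omega'})^2(\bX)=O(\epsilon^2nm^{-2\beta-d_*})$. This is at most $1$ for small $\epsilon$. The $m^{d_*}$ bumps have disjoint supports and squared norms of order $m^{-2\beta-d_*}$. By Assouad's lemma \citep[Section~2.7]{tsybakov}, every estimator $\widehat h$ has $\max_\omega\E(\widehat h-h_\omega)^2(\bX)$ at least a constant multiple of $m^{-2\beta}$.

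The mean of $p_\omega(\cdot\mid\bx)$ is $1/2+h_\omega(\bx)/6$, and the means of two laws differ by at most their $W_2$ distance. Applying the last bound to $\widehat h(\bx)=6\int t\dd\widehat P(t\mid\bx)-3$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bacak(2026)]{bacak}
Bacak, M. (2026). The Kaplan--Meier estimator as a limit function of Efron's self-consistency iterations. arXiv:2607.27068.

\bibitem[Balakrishnan et al.(2017)]{bala}
Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Annals of Statistics}, 45:77--120.

\bibitem[Bartlett et al.(2019)]{bartlett}
Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17.

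\bibitem[Benton et al.(2024)]{benton}
Benton, J., Deligiannidis, G., and Doucet, A. (2024). Error bounds for flow matching methods. \emph{Transactions on Machine Learning Research}.

\bibitem[Chen(2019)]{chen}
Chen, G. H. (2019). Nearest neighbor and kernel survival analysis: Nonasymptotic error bounds and strong consistency rates. arXiv:1905.05285.

\bibitem[Efron(1967)]{efron}
Efron, B. (1967). The two sample problem with censored data. \emph{Proceedings of the Fifth Berkeley Symposium}, 4:831--853.

\bibitem[Fukumizu et al.(2024)]{fukumizu}
Fukumizu, K., Suzuki, T., Isobe, N., Oko, K., and Koyama, M. (2024). Flow matching achieves almost minimax optimal convergence. arXiv:2405.20879.

\bibitem[Gy\"orfi et al.(2002)]{gyorfi}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hosseintabar et al.(2025)]{diffem}
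Hosseintabar, D., Chen, F., Daras, G., Torralba, A., and Daskalakis, C. (2025). DiffEM: Learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691.

\bibitem[Huang et al.(2027)]{huang}
Huang, D., Li, T., and Huang, J. (2027). Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058.

\bibitem[Khan et al.(2026)]{khan}
Khan, F. N., Nahim, N. Z., and Ju, P. (2026). Flow matching with missing data. arXiv:2607.28698.

\bibitem[Lipman et al.(2023)]{lipman}
Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. (2023). Flow matching for generative modeling. \emph{International Conference on Learning Representations}.

\bibitem[Liu et al.(2023)]{liu}
Liu, X., Gong, C., and Liu, Q. (2023). Flow straight and fast: Learning to generate and transfer data with rectified flow. \emph{International Conference on Learning Representations}.

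\bibitem[Modi et al.(2025)]{modi}
Modi, C., Han, J., Vanden-Eijnden, E., and Bruna, J. (2025). Generative modeling from black-box corruptions via self-consistent stochastic interpolants. arXiv:2512.10857.

\bibitem[Munos and Szepesv\'ari(2008)]{munos}
Munos, R. and Szepesv\'ari, C. (2008). Finite-time bounds for fitted value iteration. \emph{Journal of Machine Learning Research}, 9:815--857.

\bibitem[Mykland and Ren(1996)]{mykland}
Mykland, P. A. and Ren, J.-J. (1996). Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. \emph{Annals of Statistics}, 24:1740--1764.

\bibitem[Oko et al.(2023)]{oko}
Oko, K., Akiyama, S., and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. \emph{International Conference on Machine Learning}.

\bibitem[Parr et al.(2007)]{parr}
Parr, R., Painter-Wakefield, C., Li, L., and Littman, M. (2007). Analyzing feature generation for value-function approximation. \emph{International Conference on Machine Learning}.

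\bibitem[Pathak et al.(2026)]{pathak}
Pathak, R., Koley, T., Basak, S., Bandyopadhyay, D., and Chakraborty, T. (2026). EnSurv: Deep generative survival modeling with application to kidney graft outcomes. arXiv:2611.32127.

\bibitem[Pisier(1981)]{pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Schmidt-Hieber(2020)]{sh}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48:1875--1897.

\bibitem[Stein(1970)]{stein}
Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Stone(1982)]{stone}
Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053.

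\bibitem[Strawderman and Baer(2024)]{straw}
Strawderman, R. L. and Baer, B. R. (2024). On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. \emph{Lifetime Data Analysis}, 30.

\bibitem[Tan et al.(2026)]{tan}
Tan, J., Chen, X., He, K., Wu, Z., Mukherjee, B., and Zhang, A. R. (2026). Censored flow matching for synthetic time-to-event generation. arXiv:2610.24233.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Xia and Wainwright(2022)]{xia}
Xia, E. and Wainwright, M. J. (2022). Krylov--Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377.

\bibitem[Yarotsky(2017)]{yarotsky}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114.

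\bibitem[Zhou et al.(2022)]{zhou}
Zhou, X., Su, W., Liu, C., Jiao, Y., Zhao, X., and Huang, J. (2022). Deep generative survival analysis: Nonparametric estimation of conditional survival function. arXiv:2205.09633.

\end{thebibliography}
\end{document}
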